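# A gap of 4 − ε for cutting planes in switchbox routing

Claude

*Autonomous unpublished manuscript*

We ask how well the minimum wire length of a routable switchbox can be bounded from below. Nets are routed by edge-disjoint Steiner trees, and all weights and capacities are one. For every ε > 0, we show that approximating the minimum length within a factor 4 − ε is NP-hard. This holds even for channels that are given together with a routing and whose net sizes are bounded in terms of ε. Unless NP = coNP, no class of cutting planes with polynomial certificates of validity can therefore guarantee a factor below 4. Without complexity assumptions, we construct channels with $N$ nets on which branching on variables needs $2^{\theta N}$ nodes to improve on the factor 4 − ε, where θ > 0 depends on ε. Here all capacity and critical cut inequalities may be used, as may all inequalities valid for a sublist of at most $\theta N$ nets. The constant 4 is best possible for very long boxes with many rows: every routable switchbox with $h\ge 6$ rows and $N$ disjoint nets has a routing of length at most $(4+\frac{18}{h-5})D+7h^4N$, where $D$ is the sum of the horizontal spans of the nets.

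*Key words:* Switchbox routing, Steiner tree packing, integrality gap, branch and cut, hardness of approximation.

## 1. Introduction

A routing heuristic delivers a layout, but it usually cannot tell how much wire the layout wastes. Grötschel, Martin and Weismantel [5] used cutting planes to supply the missing lower bound. Their experiments concern the following problem.

**Problem 1.1. (The Shortest Switchbox Routing Problem)**

*Instance:* A complete grid graph $G=(V,E)$ with $h$ rows and $b$ columns, and a list $\mathcal N$ of $N$ *nets*. A net is a set of at least two nodes on the outer face, called its *terminals*. We assume that the nets are pairwise disjoint.

*Problem:* Find pairwise disjoint edge sets $S_z$, $z\in\mathcal N$, such that $S_z$ connects the terminals of $z$ and the *length* $\sum_z|S_z|$ is minimal.

As in [5], any edge set that connects a net is called a *Steiner tree*, and a feasible solution is called a *routing*. We write OPT for the minimum length. The convex hull of the incidence vectors $(x^z_e)$ of routings is $\mathrm{STP}(G,\mathcal N)$. An instance is a *channel* if all terminals lie in the first and the last row.

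The linear programs of [5] contain capacity, Steiner partition, alternating cycle, grid and critical cut inequalities (see also [6]). On all seven test instances their value was within 0.7% of the best routing found, and a guarantee of 5% took at most five minutes. It is natural to ask what guarantee these inequalities, or any others, can give on all routable instances.

Routability itself is NP-complete [12], already for nets with three terminals, both in switchboxes [7] and in channels [10]. For dense channels with two-terminal nets, a shortest routing can be found in polynomial time [4]. None of these results limits the quality of lower bounds on instances that are known to be routable. We know of no earlier constant-factor hardness result for that question with unit weights. Exponential lower bounds for branching methods are known for other integer programs [1], [2], [3].

We show that the worst-case ratio is at least 4. Unless NP = coNP, this holds for every efficiently certifiable class of inequalities. For the classes of [5] it holds unconditionally, even after subexponentially many branchings on variables. Conversely, on very long boxes with many rows, the sum of the horizontal spans already achieves a ratio close to 4. On such boxes the cutting planes of [5] essentially do not improve the worst case of this elementary bound.

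Two ingredients are borrowed. Filling all rows of a channel to freeze the order of the nets is a device of the NP-completeness proofs [12], [7], [10]. The covering problem that we encode, and its connection with cliques, are due to Kuo and Fuchs [9]. The factor 4 comes from a further mechanism, which keeps a channel completely filled although its density is only about half its height.

Section 2 contains the construction. Section 3 derives the hardness results, and section 4 treats branch and cut. The upper bound is proved in section 5.

## 2. A family of channels

Rows are numbered from the top and columns from the left. Let $C_j$ be the set of the $h$ edges between columns $j$ and $j+1$. The *load* of column $j$ in a vector $x$ is the sum of the $x^z_e$ over all nets $z$ and all edges $e$ that lie in column $j$ or in $C_j$. The loads add up to the length. Under the capacity inequalities $\sum_z x^z_e\le1$, every load is at most $2h-1$.

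The idea is as follows. Suppose that all rows are occupied. Many nets run on two wires that are not yet connected, one above and one below a further net $u$, and $u$ has a terminal at both ends of every column. Connecting a pair of wires frees one row. It also cuts both terminals off from $u$, and they then need two rows. So no pair can be connected, and every edge is used.

If $u$ runs above the pairs instead, all of them can be connected. Then about half of the rows become empty, and almost no vertical edge is needed. We let a covering problem decide whether $u$ can reach the top.

Let Γ be a bipartite graph with nonempty colour classes $X$ and $Y$, and let $\beta\ge0$ be an integer. Define

$$\tau=\min\{|X'| : X'\subseteq X,\ Y'\subseteq Y,\ |Y'|\le\beta,\ X'\cup Y'\text{ meets every edge of }\Gamma\}.$$

Choose integers $\alpha\ge1$, $m\ge2$ and $t\ge m^2$, and set

$$r=\alpha+2\beta+|X|+|Y|+2|E(\Gamma)|+4,\qquad d=mr,\qquad \ell=rt.$$

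The nets are $a'_1,\dots,a'_\alpha$, $g'_1,\dots,g'_\beta$ and the members of the *start list*

$$a_1,\dots,a_\alpha,\quad p_1,\dots,p_{d+\beta},\quad Y,\quad X,\quad g_1,\dots,g_\beta,\quad u_1,\dots,u_r,\quad q_1,\dots,q_d .$$

Here every node of Γ stands for one net, and $Y$ and $X$ are ordered arbitrarily. The number of rows $h$ is the length of the start list.

We write $\langle z,z'\rangle$ for a column whose top node is a terminal of $z$ and whose bottom node is a terminal of $z'$. A dash means that there is no terminal. The channel consists of seven consecutive blocks.

| Block | Columns |
|---|---|
| I | $\langle z,-\rangle$ for each $z$ in the start list |
| II | $\langle z,z'\rangle$ for all consecutive $z,z'$ in the start list |
| III | $\langle a_i,a'_i\rangle$ for $i=1,\dots,\alpha$, then $\langle g'_i,g_i\rangle$ for $i=1,\dots,\beta$ |
| IV | $\langle v,w\rangle$ for each edge $vw$ of Γ with $v\in X$, $w\in Y$; then $\langle z,z'\rangle$ for all consecutive $z,z'$ in $p_1,\dots,p_{d+\beta}$ and in $u_1,\dots,u_r,q_1,\dots,q_d$ |
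| V | $\langle q_i,p_i\rangle$ for $i=1,\dots,d$ |
| VI | a group of $t$ columns $\langle u_i,u_i\rangle$ for each $i=1,\dots,r$ |
| VII | $\langle z,-\rangle$ for each net $z$ other than the $a_i$, $g_i$ and $q_i$ |

Block VI has ℓ columns. Counting rows and columns, and using $h\le 3mr$ for the last inequality, we obtain

$$2d+r\le h\le 2d+2r-4,\qquad b\le \ell+5h,\qquad h\le 3\ell/m. \tag{2.1}$$

In particular, $|E|\le(2+30/m)h\ell$.

We first describe how to route this channel. A *plan* gives distinct *up-slots* from $\{1,\dots,\alpha\}$ to some nets of $X\cup\{u_1\}$, and distinct *down-slots* from $\{1,\dots,\beta\}$ to some nets of $Y$. The *long drawing* of a plan is defined from left to right. A wire continues along its row unless stated otherwise.

- In block I, each net descends to the row given by its position in the start list and starts a wire there.
- In blocks II, IV and VI, each terminal is joined vertically to the wire of its net.
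- In column $\langle a_i,a'_i\rangle$, the wire of $a_i$ goes up to its terminal and ends. If a net $z$ has up-slot $i$, it climbs to the row of $a_i$, and $a'_i$ goes from the bottom into the former row of $z$. Otherwise $a'_i$ goes into the row of $a_i$. The columns $\langle g'_i,g_i\rangle$ are treated in the same way upside down, using the down-slots.
- In column $\langle q_i,p_i\rangle$, the wire of $q_i$ goes up to its terminal and ends. A second wire of $p_i$ goes from the bottom into the row of $q_i$, which is row $h-d+i$.
- In block VII, each net takes its column from the top down to its lowest wire and ends.

If $u_1$ has up-slot 1, there is also a *short drawing*, in which block VI is treated differently. Within its group, $u_i$ joins its top terminals along row 1 and its bottom terminals along row $h$, and it takes the whole last column of the group. The first $d$ of the other columns of block VI are given to $p_d,p_{d-1},\dots,p_1$, in this order. Each of these nets joins its two wires and ends the lower one. After its group, $u_1$ continues in row $h-1$. Every other $u_i$ keeps its own row.

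The required rows are available. Indeed, $u_1$ enters block VI in row 1, and the nets $p_d$ and $p_{d-1}$ vacate rows $h$ and $h-1$ in the first two columns, while $t\ge4$.

**Lemma 2.2.**

(i) *In either drawing, every net receives a Steiner tree. Two trees share an edge only in a column $\langle v,w\rangle$ of block IV for which $vw\in E(\Gamma)$ and neither $v$ nor $w$ has a slot.*

(ii) *In the long drawing, every column of block VI has load $2h-1$.*

(iii) *A convex combination of short drawings that satisfies the capacity inequalities has length at most $(\frac12+\frac{37}m)h\ell$.*

**Proof.** Statement (ii) and the connectivity in (i) are immediate from the description. An overlap can occur only in a column $\langle z,z'\rangle$ of block II or IV in which $z$ runs below $z'$. Among these columns, only those that come from edges $vw$ of Γ can have this property. If $v$ has a slot, it runs above every possible row of $w$. If $w$ has a slot, it runs below every possible row of $v$. This proves (i).

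For (iii), set aside the columns outside block VI, the first $2d$ columns of block VI, and the last column of each group. By (2.1), these are at most $6h$ columns. In every other column no vertical edge is used, and the load is at most $h-d+2\le h/2+r\le h/2+h/(2m)$. So the length is at most
$$\left(\tfrac12+\tfrac1{2m}\right)h\ell+12h^2\le\left(\tfrac12+\tfrac{37}m\right)h\ell. \qquad\square$$

Thus the channel is routable if $\alpha\ge\tau$, and it has a short routing if $\alpha>\tau$. We now show that every routing is long if $\alpha=\tau$.

Fix an arbitrary routing. Consider the graph formed by the nodes of columns $1,\dots,j$ and the edges of $S_z$ between them. A component of this graph is a *piece of $z$ at $C_j$* if it contains some, but not all, terminals of $z$. Every piece is incident with an edge of $S_z\cap C_j$, and different pieces need different edges. Hence there are at most $h$ pieces at $C_j$.

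We call $C_j$ *tight* if there are exactly $h$ pieces. Then the edges of $C_j$ correspond one-to-one to the pieces, so each piece has a well-defined *row*.

Suppose that $C_{j-1}$ is tight. A path of $S_z$ that leaves column $j$ to the left enters a piece through its only edge, and so it cannot return. Therefore two nodes of column $j$ are connected by $S_z$ within columns $1,\dots,j$ only if $S_z$ contains the vertical segment between them. We use this fact throughout.

In column $j$, two pieces may *merge*, a terminal may *create* a new piece, and a piece may be *completed*, that is, come to contain all terminals of its net.

**Lemma 2.3.** *Let $C_{j-1}$ and $C_j$ be tight, and suppose that no pieces merge in column $j$. Then at most one piece crosses the line between any two consecutive rows. Moreover:*

(i) *If no piece is completed, all pieces keep their rows.*

(ii) *Suppose that the top terminal completes a piece in row ρ, and that the bottom terminal belongs to another net and creates a piece in row $\rho'$. Then $\rho\le\rho'$, no piece moves down, and all pieces above row ρ keep their rows.*

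*Statement (ii) also holds upside down.*

**Proof.** A piece that crosses the line between rows $i$ and $i+1$ uses the vertical edge between these rows. So at most one piece does.

In case (i), rows $1,\dots,i$ hold $i$ continuing pieces both before and after the column. Hence no piece crosses the line.

In case (ii), the segments from row 1 to row ρ and from row $\rho'$ to row $h$ are edge-disjoint, so $\rho\le\rho'$. The number of continuing pieces in rows $1,\dots,i$ grows by one if $\rho\le i<\rho'$, and it is unchanged otherwise. Thus one piece crosses upwards for these values of $i$, and there are no other crossings. □

**Theorem 2.4.** *If $\alpha=\tau$, then in every routing each column of block VI has load $2h-1$. In particular, $\mathrm{OPT}\ge(2-\frac1m)h\ell$.*

**Proof.** We follow the routing from left to right.

(1) *In blocks II and IV no piece changes its row, and a column $\langle z,z'\rangle$ forces $z$ to lie above $z'$.*

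Consider any cut $C_j$ from the end of block I to the end of block IV. Exactly $h$ nets have terminals on both sides of it. So the cut is tight, each of these nets has one piece, and no other net has a piece. Lemma 2.3 (i) applies in blocks II and IV. In a column $\langle z,z'\rangle$ of these blocks, both terminals must reach the pieces of their nets along edge-disjoint segments. Hence $z$ lies above $z'$.

(2) *After block IV, the nets $p_1,\dots,p_d$ lie above all $u_i$, and the nets $q_1,\dots,q_d$ lie below all $u_i$.*

By (1), the nets leave block II in the order of the start list. Fix the horizontal line that lies, at this point, just above the first net of $X$. By Lemma 2.3 (ii), at most α pieces cross it upwards in block III, and at most β cross it downwards.

Let $X'$ be the set of nets of $X$ above the line in block IV, and let $Y'$ be the set of nets of $Y$ below it. By (1), $X'\cup Y'$ meets every edge of Γ. Since $|Y'|\le\beta$, we get $|X'|\ge\tau=\alpha$. All upward crossings are thus used by $X$, and $u_1$ is still below the line.

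At most β of the nets $p_1,\dots,p_{d+\beta}$ are below the line, and by (1) these nets appear in their original order. Hence $p_1,\dots,p_d$ are above it. Finally, (1) fixes the order $u_1,\dots,u_r,q_1,\dots,q_d$.

(3) *The following holds after $i$ columns of block V, and with $i=d$ after every column of block VI. The cut is tight. Each of $p_1,\dots,p_d$ has a piece above all of $u_1,\dots,u_r$. Each of $p_1,\dots,p_i$ has exactly one more piece. These further pieces and the pieces of $q_{i+1},\dots,q_d$ lie below all of $u_1,\dots,u_r$. Apart from $p_1,\dots,p_i$, no net has more than one piece.*

For $i=0$ this follows from (1) and (2). Assume it holds before some column of block V or VI.

Suppose that two pieces merge in this column. They belong to a net $p_k$ with $k\le i$, which then occupies a segment from above $u_1$ to below $u_r$. Only one net can do so. The terminals of the column belong to $q_{i+1}$ and $p_{i+1}$, or both belong to one of $u_1,\dots,u_r$. In either case, the segment prevents each terminal from reaching the piece of its net or the other terminal. So two pieces are created. None is completed, since $p_k$ has a terminal in block VII. This gives $h+1$ pieces, a contradiction. Hence no pieces merge.

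Now let the column be $\langle q_{i+1},p_{i+1}\rangle$. The top terminal must complete the piece of $q_{i+1}$, since otherwise the number of pieces grows. Its segment prevents the bottom terminal from reaching the piece of $p_{i+1}$. The bottom terminal therefore creates a piece, and the next cut is tight. Lemma 2.3 (ii) shows that (3) is preserved.

In a column of block VI no piece can be completed, so none can be created. Both terminals must reach the piece of their net, which takes all $h-1$ vertical edges. The next cut is tight, and Lemma 2.3 (i) preserves (3). The load of the column is $2h-1$, as claimed. □

## 3. Hardness of approximation

**Theorem 3.1.** *For every $\varepsilon\in(0,\frac14)$ there is a constant $c$ for which the following problem is NP-hard. Given a channel with $b\le ch$ and at most $c$ terminals per net, together with a routing of length $L$, distinguish between*
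$$\mathrm{OPT}\le(\tfrac14+\varepsilon)L\qquad\text{and}\qquad \mathrm{OPT}\ge(1-\varepsilon)L .$$

**Proof.** We reduce from the question whether a graph $H$ has a clique of size $k\ge3$. Add to $H$ a new component, obtained from $K_{k+1}$ by deleting two disjoint edges. It has at least $\binom k2$ edges and no clique of size $k$.

Let $X$ be the node set and $Y$ the edge set of the resulting graph, and let Γ be their incidence graph. Set $\beta=|Y|-\binom k2$. Then τ is the least number of nodes that induce at least $\binom k2$ edges. So $\tau=k$ if $H$ has a clique of size $k$, and $\tau=k+1$ otherwise.

Build the channel with $\alpha=k+1$ and $t=m^2$, where $m$ is a constant. The new component yields a plan whose long drawing is a routing. By Lemma 2.2 (ii), its length satisfies
$$(2-\tfrac1m)h\ell\le L\le|E|\le(2+\tfrac{30}m)h\ell .$$

If there is no clique, Theorem 2.4 gives $\mathrm{OPT}\ge(2-\frac1m)h\ell$. If there is a clique, give up-slot 1 to $u_1$, the other up-slots to the nodes of the clique, and the down-slots to the edges outside the clique. Lemma 2.2 then gives $\mathrm{OPT}\le(\frac12+\frac{37}m)h\ell$. For large $m$ these are the two required cases.

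We have $b\le(m/2+5)h$, and every net outside $X$ has at most $2m^2+6$ terminals. It remains to make the nets of $X$ small.

For each $v\in X$ with neighbours $w_1,\dots,w_s$ in Γ, introduce $s$ more rows and nets $f_1,\dots,f_s$. Each new net gets a column in block I and one in block VII, but none in block II. In block IV, replace the columns $\langle v,w_i\rangle$ by
$$\langle v,f_1\rangle,\ \langle f_1,f_2\rangle,\dots,\langle f_{s-1},f_s\rangle\quad\text{and}\quad\langle f_1,w_1\rangle,\dots,\langle f_s,w_s\rangle .$$
By the choice of $r$, the estimates (2.1) still hold. The new columns still force $v$ to lie above every $w_i$, so the proof of Theorem 2.4 is unchanged.

In each of the two routings used above, insert the rows of $f_1,\dots,f_s$ directly below the row that $v$ occupies in block IV, and let these nets run straight. Then each $f_i$ lies above $w_i$, and the length estimates are unchanged. Now $v$ and the $f_i$ have at most five terminals each. □

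The consequence for cutting planes follows by the duality argument of Karp and Papadimitriou [8]. Call a class of valid inequalities for $\mathrm{STP}(G,\mathcal N)$ *certifiable* if its members are the possible outputs of a nondeterministic polynomial-time algorithm on input $(G,\mathcal N)$. No separation algorithm is required. Let LP be the minimum length over the vectors $0\le x\le1$ that satisfy all inequalities of the class.

**Corollary 3.2.** *Assume that NP ≠ coNP. For every certifiable class and every $\gamma\in[1,4)$, there is a routable channel with $\mathrm{OPT}>\gamma\cdot\mathrm{LP}$.*

**Proof.** Suppose not, and choose ε with $(1-\varepsilon)/\gamma>\frac14+\varepsilon$. In the reduction above, $H$ then has no clique of size $k$ if and only if $\mathrm{LP}>(\frac14+\varepsilon)L$. A basic dual solution proves this inequality from at most $N|E|$ members of the class, and it has polynomial encoding length. Thus the clique problem belongs to coNP. □

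## 4. Branch and cut

We now drop the complexity assumption and allow branching. Call an inequality *$k$-local* if it involves only the variables of a sublist $K$ of at most $k$ nets and is valid for $\mathrm{STP}(G,K)$. The trivial inequalities and all inequalities for a single Steiner tree are 1-local. The alternating cycle and grid inequalities of [5] are 2-local.

The remaining classes of [5] are the capacity inequalities and the *critical cut inequalities*. To define the latter, let $V_1,V_2,V_3$ be a partition of $V$, and let $\delta(V_1)$ be the set of edges leaving $V_1$. Suppose that at least $|\delta(V_1)|-1$ nets have terminals both inside and outside $V_1$. If a net $z$ meets $V_2$ and $V_3$ but not $V_1$, then the sum of $x^z_e$ over the edges between $V_2$ and $V_3$ must be at least one.

Let $R_k$ be the polytope defined by all $k$-local, capacity and critical cut inequalities. A *branching tree* is a binary tree in which each inner node fixes one variable to 0 in one child and to 1 in the other. The tree *proves the bound $B$* if, at every leaf, all points of $R_k$ that obey the fixings have length at least $B$.

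**Theorem 4.1.** *For every ε > 0 there are constants $c,\theta>0$ and routable channels with arbitrarily large $N$, with $b\le ch$ and with at most $c$ terminals per net, such that the following holds for $k\le\theta N$. Every branching tree that proves a bound greater than $(\frac14+\varepsilon)\mathrm{OPT}$ has at least $2^{\theta N}$ leaves.*

**Proof.** Let $n\ge96$ be a multiple of 48 and let $|X|=|Y|=3n$. We need a graph Γ of maximum degree at most 11 that has an edge between any $n$ nodes of $X$ and any $n$ nodes of $Y$. The standard random construction provides one. A random perfect matching misses a given pair of sets with probability at most $(2/3)^n$. There are at most $64^n$ pairs, and $64\cdot(2/3)^{11}<1$. So some union of 11 perfect matchings will do.

Set $\beta=2n$. Then $2n+1\le\tau\le3n$. Build the channel of section 2 with $\alpha=\tau$ and $t=m^2$. It is routable, and by Theorem 2.4 we can fix $m$ so that
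$$\left(\tfrac12+\tfrac{37}m\right)h\ell\le\left(\tfrac14+\varepsilon\right)\mathrm{OPT}. \tag{4.2}$$
The net sizes and the ratios $b/h$ and $N/n$ are bounded in terms of $m$. It therefore suffices to prove that at least $2^{n/48-1}$ leaves are needed for $k=n/2$.

We use only plans in which $u_1$ has up-slot 1 and the up-slots beyond $2n+1$ are empty. This leaves $2n$ slots for $X$ and $2n$ slots for $Y$. Such a plan is *full* if all these slots are filled. We identify a full plan with its short drawing. The tree of a net in $X\cup Y$ depends only on which slot it has, if any. The tree of $a'_i$ or $g'_i$ depends only on the occupant of the corresponding slot. All other trees are the same in all full plans.

A *partial plan* π *decides* $|\pi|\le n/4$ nets of $X\cup Y$. A decided net either receives a slot of its own or is declared to have none. In the second case, we require that all its neighbours in Γ are decided and have slots. Let $y(\pi)$ be the average of the incidence vectors of all full plans that extend π.

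(1) *The vector $y(\pi)$ satisfies all $k$-local inequalities.*

Let $X_\pi$ be the set of undecided nets of $X$, and let $s$ be the number of slots still to be filled from $X$. Then
$$\tfrac{7n}4\le s\le2n,\qquad \tfrac{11n}4\le|X_\pi|\le3n,$$
so $\lambda=s/|X_\pi|$ lies between $\frac12$ and 1. Define $Y_\pi$ and μ in the same way for $Y$. In a uniformly random extension of π, a net of $X_\pi$ takes a given free slot with probability $1/|X_\pi|$, and similarly for $Y_\pi$. These probabilities determine $y(\pi)$.

Given a list $K$ of at most $n/2$ nets, we choose an extension in another way. Take events $A$ and $A'$ of probabilities λ and μ such that at least one of them always occurs. If $A$ occurs, fill the $s$ slots uniformly at random subject to the condition that every net of $K\cap X_\pi$ gets one. Otherwise, fill them uniformly subject to the condition that none of these nets gets one. Both are possible by the bounds above. Treat $Y$ in the same way, using $A'$.

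A net of $K\cap X_\pi$ now takes a given free slot with probability $\lambda/s=1/|X_\pi|$. Since the slot is always filled, symmetry gives the same probability for the other nets of $X_\pi$. The same argument applies to $Y_\pi$. Hence the expected incidence vector is again $y(\pi)$.

In every outcome, of any two nets of $K$ that are adjacent in Γ, at least one has a slot. If both are undecided, this holds because $A$ or $A'$ occurs. Otherwise it follows from the definition of a partial plan. By Lemma 2.2 (i), the trees of $K$ are edge-disjoint. So the restriction of $y(\pi)$ to $K$ lies in $\mathrm{STP}(G,K)$.

(2) *The vector $y(\pi)$ satisfies the capacity inequalities and has length at most $(\frac14+\varepsilon)\mathrm{OPT}$.*

A vertical edge in a column $\langle v,w\rangle$ of block IV is used only by $v$ and $w$, so its capacity inequality follows from (1). Every other edge is used at most once in each drawing. The length bound follows from Lemma 2.2 (iii) and (4.2).

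(3) *Let $|\pi|\le n/4-12$, and let net $z$ have the tree $S$ in some full plan extending π. Then π extends to a partial plan $\pi'$ with $|\pi'|\le|\pi|+12$ such that $z$ has the tree $S$ in all full plans extending $\pi'$.*

If the tree is not yet determined, it suffices to decide one more net. If this net is declared to have no slot, we also give free slots to its at most 11 undecided neighbours. Its decided neighbours already have slots, for otherwise the net itself would have been decided.

(4) *If $|\pi|\le n/4-12$, then $y(\pi)\in R_k$.*

Suppose that a critical cut inequality for $z$ is violated. Then, in some full plan extending π, the tree of $z$ has no edge between $V_2$ and $V_3$. It therefore has at least two edges in $\delta(V_1)$. Fix this tree by (3). In $y(\pi')$, the other nets contribute at least $|\delta(V_1)|-1$ to the cut $\delta(V_1)$, and $z$ contributes at least 2. This contradicts (2).

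Now consider a branching tree that proves a bound greater than $(\frac14+\varepsilon)\mathrm{OPT}$.

(5) *Let $i\ge0$ and $|\pi|\le n/4-12(i+1)$. If $y(\pi)$ obeys the fixings at a node, then at least $2^i$ leaves lie below this node.*

We use induction on the height of the node. By (2) and (4), the node is not a leaf. The case $i=0$ is trivial, so let $i\ge1$. If the branching variable $x^z_e$ is integral in $y(\pi)$, we pass to the corresponding child.

Otherwise, $z$ uses $e$ in some extensions of π and avoids it in others. By (3), we obtain partial plans $\pi_0$ and $\pi_1$ of size at most $|\pi|+12$ for which the variable has the values 0 and 1. All integral components of $y(\pi)$ keep their values, since the set of extensions only shrinks. Each child therefore has at least $2^{i-1}$ leaves below it.

Applying (5) to the root and the empty partial plan completes the proof. □

## 5. An upper bound

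Let $d_j$ be the number of nets with terminals on both sides of $C_j$. Then $D=\sum_jd_j$ is the sum of the horizontal spans. The bound $D\le\mathrm{OPT}$ follows from the inequalities $\sum_{e\in C_j}x^z_e\ge1$ for these nets, so it is implied by the basic relaxation of [5].

We use the classical layout in which each net has an upper and a lower wire. It underlies the bound of Sarrafzadeh and Preparata on the number of tracks (see [11]). Our task is to reach this layout from the arbitrary state in which a given routing leaves a crowded part of the box.

**Theorem 5.1.** *Every routable instance of Problem 1.1 with $h\ge6$ satisfies*
$$\mathrm{OPT}\le\Big(4+\frac{18}{h-5}\Big)D+7h^4N .$$

**Proof.** Take any routing. Call a column *special* if it is the first or the last column, or if it contains a leftmost or a rightmost terminal of some net. There are at most $2N+2$ special columns. The other columns form at most $2N+1$ intervals, which we treat one after another.

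Let $J$ be such an interval. Call a net *active* if it has terminals on both sides of $J$, and let $z_1,\dots,z_d$ be the active nets. All terminals in $J$ belong to active nets, and $d_j=d$ for $j\in J$. If $h\le2d+5$, every column of $J$ has load at most
$$2h-1\le\Big(4+\frac{18}{h-5}\Big)d .$$
Now suppose that $h\ge2d+6$ and $|J|>h^3$. We reroute so that all but $h^3$ columns of $J$ have load at most $4d$.

Delete all edges inside $J$. For each inactive net, also delete its edges on the side of $J$ where it has no terminal, including those in the bounding cut on that side. Call the remaining edges of the two bounding cuts *ports*. To restore a routing, it suffices to connect, for each net, its ports and its terminals in $J$.

We sweep from the left end of $J$, extending the left ports as wires. An inactive net with only one port ends at once. During the sweep, some rows at the top and at the bottom will be *reserved*. The others form an interval of *working rows*.

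(1) *Suppose that at most $s$ active nets have wires in the working rows, and that there are at least $2s+2$ working rows. Then the first and the last working row can be vacated in one column, using only vertical edges between these two rows.*

Among the working rows we find two empty rows, or an inactive net, or three wires of one active net. In the second case, join all wires of the inactive net and end them. There are at least two of these wires. In the third case, join the three wires and continue only the middle one.

In every case two rows $i<i'$ are now free, and only edges between them have been used. If the first working row is still occupied, move its wire down to row $i$. Likewise, move the wire of the last working row up to row $i'$.

(2) *Within the first $h^3/2$ columns of $J$ we can reach the following state. For each net, its left ports and the terminals passed in the sweep are connected. Each $z_k$ continues in rows $k+1$ and $h-k$, and both wires are connected to its left ports. There are no other wires.*

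Classify the columns by the nets of their top and bottom terminals. There are at most $(d+1)^2\le h^2/4$ types. Hence $2h$ of the first $2h(d+1)^2\le h^3/2$ columns have the same type. We *mark* these columns.

In an unmarked column, a terminal whose net has a reserved row on its side is joined vertically to that row. Any other terminal is led across the reserved rows to the nearest working row. We vacate that row by (1) and start a new wire there.

Initially no row is reserved. We treat the first marked column like an unmarked one, and then reserve rows 1 and $h$ for the nets of its two terminals. If a terminal is absent, the row stays empty. In all later marked columns the terminals lie on these wires, so all vertical edges are at our disposal.

We use at most $h/2$ marked columns to join and end the remaining inactive nets, one per column. Then we use two marked columns for each of $z_1,\dots,z_d$ in turn. In the first, we vacate rows $k+1$ and $h-k$ by (1), start wires of $z_k$ there, and reserve both rows. The second is given entirely to $z_k$. This joins all wires of $z_k$, and we end those in the working rows. From then on, $z_k$ never returns to the working rows.

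Altogether we need at most $1+h/2+2d\le2h$ marked columns. The hypothesis of (1) always holds. This is clear while at most one row on each side is reserved. When $k+1\ge2$ rows on each side are reserved, the only active nets in the working rows are among $z_k,\dots,z_d$, and
$$h-2(k+1)\ge2(d-k+1)+2 .$$

A wire of an active net is ended only when it has been joined to a continuing one. So the column given to $z_k$ connects everything built for $z_k$ so far, and its later terminals are attached to reserved rows. At the end we drop the wires in rows 1 and $h$. This proves (2).

We perform the same sweep from the right end of $J$. Between the two sweeps, $z_k$ runs in rows $k+1$ and $h-k$, and its terminals are attached vertically. A column there uses $2d$ horizontal and at most $2d$ vertical edges. No load outside $J$ has increased.

After all intervals have been treated, every column $j$ has load at most $(4+\frac{18}{h-5})d_j$, with at most $(2N+1)h^3+2N+2\le\frac72h^3N$ exceptions. Each exception has load less than $2h$. □

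The two sides now meet. Fix η > 0, and consider the routable switchboxes with $h\ge5+1/\eta$ and $D\ge h^4N/\eta$. On this class, Theorem 5.1 gives
$$D\le\mathrm{OPT}\le(4+25\eta)D.$$
In section 2, the numbers $h$ and $N$ do not depend on $t$, while $h\ge m$ and $D\ge t$. A large constant $m$ and a polynomially large $t$ therefore place our channels in this class. Theorem 3.1, Corollary 3.2 and Theorem 4.1 hold there too, without the bounds on $b$ and on the net sizes. In this asymptotic sense the constant 4 is exact.

For short boxes the additive term in Theorem 5.1 dominates, and we do not know whether the worst ratio there exceeds 4. Also, our nets grow as ε tends to zero, so the worst ratio for nets with two or three terminals is not determined here.
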